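# COUPLING THE FLOW OF A COUNTABLE MARKOV CHAIN ON THE SCALE OF ITS MIXING TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov chain on a finite or countable state space, with finite mixing time $t_{\rm mix}$. We realize it by a stationary sequence of dependent one-step random maps, under which any two given trajectories merge in expected time at most a universal constant times $t_{\rm mix}$. Every trajectory, from every point of space and time, has exactly the law of the chain. Neither reversibility nor monotonicity is assumed. On $N$ states, coupling from the past with these maps coalesces in expected time $O(t_{\rm mix}\log N)$. The construction proves existence and is not an efficient algorithm.

*Mathematics Subject Classification.* Primary 60J10, Secondary 65C05.

*Key words and phrases.* Markov chains, flows, coupling, mixing time, coupling from the past.

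## 1. Introduction

Coupling turns a question about convergence into a question about the meeting of paths. Let $P$ be a transition matrix on a finite or countable set $E$. If $X_t$ and $X'_t$ are copies of the chain started at $x$ and $y$, then
$$\|P^t(x,\cdot)-P^t(y,\cdot)\|\le \mathbb P(X_t\ne X'_t), \tag{1}$$
where $\|\cdot\|$ denotes total variation distance. Griffeath (1975) showed that for any one pair $x,y$, some coupling gives equality. Write $\bar d(t)$ for the supremum of the left side over $x,y$, and set
$$t_{\rm mix}=\min\{t\ge1:\bar d(t)\le 1/2\}.$$

Simulation calls for more than a coupling of one pair. It uses random maps $F_t:E\to E$ which move all states at once, so that paths which meet stay together. Put $\varphi_{s,t}=F_t\circ\cdots\circ F_{s+1}$. We call the sequence $(F_t)$ a *flow* for $P$ if, for every $s$ and $x$, the process $(\varphi_{s,t}(x))_{t\ge s}$ is a Markov chain with matrix $P$. The maps may depend on one another.

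With independent maps, (1) can be very far from sharp. Such maps give Markovian couplings, and Kumar and Ramesh (2001) exhibit rapidly mixing chains for which these need exponential time. Breyer and Roberts (2000) proposed making the maps dependent, so that paths can be drawn together over many steps. Their Funnelweb Coupler does this with a branching structure grown backwards from a final state. They give no bound on the time it takes. We determine, up to a constant factor, how fast a flow with dependent maps can merge pairs of paths.

**Theorem 1.** *There is a universal constant $C$ with the following property. Every Markov chain on a finite or countable set with $t_{\rm mix}<\infty$ has a stationary flow $(F_t)_{t\in\mathbb Z}$ such that, for all $x,y\in E$ and $t\ge0$,*
$$\mathbb P\big(\varphi_{0,t}(x)\ne\varphi_{0,t}(y)\big)\le 2\exp\Big(-\frac{t}{C\,t_{\rm mix}}\Big). \tag{2}$$

Let $t_{\rm flow}$ be the least $t\ge1$ for which some flow makes the left side of (2) at most $1/2$ for all $x,y$.

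**Corollary 2.** *There is a universal constant $C'$ such that the following hold for the chains and flows of Theorem 1.*

(1) $t_{\rm mix}\le t_{\rm flow}\le C't_{\rm mix}$.

(2) *Any $k\ge2$ trajectories started at time $0$ all merge in expected time at most $C't_{\rm mix}\log k$.*

(3) *If $2\le|E|<\infty$, then $T^*=\min\{t:\varphi_{-t,0}\text{ is constant}\}$ has mean at most $C't_{\rm mix}\log|E|$, and the constant value has the stationary law.*

Propp and Wilson (1996) proved a bound of type (3) for monotone flows, with the height of the partial order in place of $|E|$. Grimmett and Holmes (2025) study when flows of independent maps coalesce at all. For one-dimensional Brownian motion, Li and Anantharam (2019) couple all starting points so that each pair meets within a constant factor of the optimal time.

For a general chain, one can couple the rows of $P^n$ by a minorization (Foss and Tweedie, 1998), or nearly optimally for all pairs (Angel and Spinka, 2019). This gives a flow for $P^n$, but not for $P$. When the intermediate steps are filled in, two paths may meet and then separate, and gluing them changes their laws (Rosenthal, 1997; Hirscher and Martinsson, 2015). This is the difficulty that Theorem 1 overcomes.

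Our construction keeps two ideas of Breyer and Roberts: choosing between two candidate moves without disturbing the law, and working backwards from the final time. Growing a set backwards with shared randomness also underlies the evolving sets of Morris and Peres (2005). The new ingredients are an exact repair of the bias caused by steering, and a count of the opportunities to steer which does not depend on the size of the chain. The constant $C$ we obtain is enormous, and the construction uses full knowledge of $P$.

Section 2 gives the basic operations on flows, and an example showing that flows cannot imitate maximal couplings. Section 3 defines the coupler and proves that it preserves the law of every path. Section 4 counts its opportunities to steer. Section 5 uses the count to favour one set among many, and Section 6 iterates this to prove Theorem 1.

## 2. Flows

A flow of *length* $n$ consists of maps $F_1,\dots,F_n$. The *independent flow* is the one in which all the variables $F_t(x)$ are independent. Longer flows can be built backwards in time.

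**Lemma 3.** *Suppose that $F_{a+1},\dots,F_b$ is a flow and that, conditionally on these maps, $F_1,\dots,F_a$ is a flow. Then $F_1,\dots,F_b$ is a flow.*

*Proof.* Split a prescribed path at time $a$. Given the later maps, the earlier part is followed with the correct probability. This probability is a constant, so it multiplies the probability of following the later part. □

The flow property is a real constraint, as the next example shows.

**Proposition 4.** *For each integer $q\ge2$ there are a finite chain with absorbing states, a time $n$ and a set $B$ such that $P^n(x,\cdot)$ is the same for all $x\in B$, but no flow merges all of $B$ with probability greater than $4/q$.*

*Proof.* Let $N=q^4$ and $r=q^{-3}$. Take absorbing states $0,\dots,q-1$ and further states $s_0,\dots,s_N$. From $s_i$ with $i<N$, the chain jumps to $i\bmod q$ with probability $r$, and otherwise to $s_{i+1}$. From $s_N$ it jumps to $j$ with probability $\nu(j)$ proportional to $(1-r)^j$.

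For each multiple $i$ of $q$ in $[0,N]$, add a deterministic path of length $i$ from a state $b_i$ to $s_i$. Let $B$ consist of these $b_i$. Then $P^{N+1}(b_i,\cdot)=\nu$.

In any flow, let $H_i$ be the event that $F_{i+1}(s_i)$ is absorbing, for $i<N$. The flow property makes the complement of $H_i$, and hence $H_i$ itself, independent of the trajectory from $s_{i+1}$ at time $i+1$. If all of $B$ merges, one of three things happens.

* No $H_i$ occurs. This has probability $(1-r)^N\le1/q$.
* Two of them occur at distance less than $q$. This has probability at most $Nr\cdot qr=1/q$.
* The last $i$ for which $H_i$ occurs satisfies $i\bmod q=F_{N+1}(s_N)$. This has probability at most $\max\nu\le2/q$.

Adding the three bounds gives the result. □

It is convenient to break transitions into coin tosses. A *network* has finite layers $V_0,\dots,V_L$, and two edges from each vertex of $V_t$, $t<L$, into $V_{t+1}$. Their ends, which may coincide, are the *children* of the vertex. A *route* is a path of edges ending in $V_L$. A path $\gamma$ with $j$ edges has weight $p(\gamma)=2^{-j}$.

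The *walk* on the network takes each edge with probability $1/2$. Let $h(z,A)$ be the probability that the walk from $z$ ends in $A\subset V_L$. Along the walk, $h(\cdot,A)$ is a martingale, and it at most doubles in one step.

A *configuration* selects one edge at each vertex outside $V_L$, and so determines a route from every vertex. A random configuration is *exact* if, for every vertex $z$ and route $\gamma$ from $z$, it follows $\gamma$ with probability $p(\gamma)$. The simplest example is the configuration $\omega$ given by independent fair coins. We write $\Gamma_z$ for its route from $z$, and call this the *free route*.

Suppose that $E$ is finite and all entries of $P$ are multiples of $2^{-D}$. Replace each step from each state by a binary tree of depth $D$, whose leaves are identified with states in the right proportions. Then $n$ steps of the chain become a network with $V_0=V_L=E$ and $h(x,\cdot)=P^n(x,\cdot)$ for $x\in V_0$. Every exact configuration on it gives a flow of length $n$.

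## 3. The Steering Coupler

Fix a network and put $K=2^{12}$. The *grade* of a vertex $z$ relative to $y\in V_L$ is
$$\kappa_y(z)=\lfloor\log_K h(z,y)\rfloor,$$
with value $-\infty$ if $h(z,y)=0$.

Given a *target* $S\subset V_L$ and an integer *cap* $J\ge0$, we use $\omega$ to declare each vertex *marked* or *blank*. Some marked vertices are *switches*. Each marked vertex $z$ receives a route to $S$, called its *guide*. Its *level* $\ell(z)$ is the number of switches on the guide, including $z$. The definition proceeds backwards through the layers.

* In $V_L$, the vertices of $S$ are marked, with empty guides. The others are blank.
* An earlier vertex $z$ is a switch if three conditions hold. Exactly one child is marked; that child has level less than $J$; and no switch on that child's guide has the same grade as $z$, relative to the endpoint of this guide. A switch is marked. Its guide steps to the marked child and continues with the child's guide.
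* Any other vertex $z$ looks at the child selected by its coin. If that child is blank, so is $z$. Otherwise $z$ is marked, and its guide follows the coin and then the child's guide.

The switches on the guide of $z$ have distinct grades, and their levels are $\ell(z),\dots,1$. Also $\ell(z)\le J$. Whether a vertex is a switch depends only on coins in later layers.

The free route of a blank vertex contains only blank vertices and ends outside $S$. It follows that $\Gamma_z$ ends in $S$ exactly when $z$ is marked and $\Gamma_z$ is its guide.

The procedure never consults the coin at a switch. Let $\mathcal M$ be the $\sigma$-field generated by the set of switches and the coins at all other vertices. It determines the marks and guides, and given $\mathcal M$ the coins at switches are independent and fair. Hence
$$\mathbb P(\Gamma_z\text{ ends in }S\mid\mathcal M)=\begin{cases}2^{-\ell(z)}&\text{if $z$ is marked,}\\0&\text{otherwise.}\end{cases} \tag{3}$$

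Turning every switch towards its marked child sends all marked vertices to $S$. This biases the routes. The coupler below does it only occasionally, and cancels the bias on other occasions.

**Steering Coupler:** Modifies the coins of a network so as to favour one randomly chosen target.

**Requires:** Disjoint targets $S_1,\dots,S_M\subset V_L$. We write $S_0$ for the rest of $V_L$.

**Parameters:** Caps $J_1,\dots,J_M\ge0$. We set $\lambda=\big(4+\sum_c2^{-J_c}\big)^{-1}$.

**Returns:** A configuration $\hat\omega$, with routes $\hat\Gamma_z$.

**Method:** Carry out the marking for each pair $(S_c,J_c)$ separately, using the same coins $\omega$. This defines $c$-marks, $c$-switches, levels $\ell_c$ and $\sigma$-fields $\mathcal M_c$. Independently of $\omega$, choose one of the following actions.

* *Steer to $c$*, with probability $\lambda2^{-J_c}$, for $1\le c\le M$. Turn every $c$-switch towards its $c$-marked child.
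* *Repair at depth $r$*, with probability $\lambda2^{1-r}$, for $r=0,1,2,\dots$. Choose a uniformly random subset $\mathcal A$ of $\{0,\dots,M\}$. For each $c\in\mathcal A$ with $c\ge1$, consider the $c$-switches of level $J_c-r$. Turn such a switch towards its $c$-blank child if the free route of the marked child ends in $S_c$ and that of the blank child ends in some $S_d$ with $d\notin\mathcal A$.

All other vertices keep their coins.

The probabilities of the actions sum to one. In a repair, a vertex qualifies for at most one $c$. Indeed, exactly one of its children has a free route ending in a set indexed by $\mathcal A$, and that index is $c$.

**Lemma 5.** *The configuration $\hat\omega$ is exact. Moreover, for any probability measure $\mu$ on $V_0$,*
$$\mathbb E\max_{1\le c\le M}\mu\{x:\hat\Gamma_x\text{ ends in }S_c\}\ \ge\ \lambda\sum_{c=1}^M\sum_x\mu(x)\,\mathbb P\big(\Gamma_x\text{ ends in }S_c,\ \ell_c(x)=J_c\big). \tag{4}$$

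*Proof.* Fix an edge $e$ from $z$ to $z'$ and a route $\gamma$ from $z'$. By backward induction on the layers, exactness follows if
$$\Delta=\mathbb P(\hat\omega\text{ selects }e,\ \hat\Gamma_{z'}=\gamma)-\tfrac12\mathbb P(\hat\Gamma_{z'}=\gamma)$$
always vanishes. Condition on the action, on $\mathcal A$, and on the coins in layers after $z$. These determine $\hat\Gamma_{z'}$ and whether $z$ is turned. If $z$ is not turned, the contribution to $\Delta$ is zero. Otherwise it is $\pm\frac12\mathbf 1\{\hat\Gamma_{z'}=\gamma\}$, with the plus sign when $z$ is turned along $e$.

For $1\le k\le J_c$, define an $\mathcal M_c$-measurable variable $\sigma_{c,k}$. It is zero unless $z$ is a $c$-switch of level $k$. In that case it is $+1$ if $z'$ is $c$-marked with guide $\gamma$, it is $-1$ if $z'$ is $c$-blank with free route $\gamma$, and it is zero otherwise.

When we steer to $c$, marked vertices follow their guides and blank vertices follow their free routes. The steering actions therefore contribute
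$$\tfrac12\sum_{c,k}\lambda2^{-J_c}\,\mathbb E\sigma_{c,k}. \tag{5}$$

Now suppose that a repair at depth $r$ turns $z$ as a $c$-switch of level $k=J_c-r$. We claim that the routes of both children are unaltered. An altered free route must step from a turned $d$-switch, of level $J_d-r$ with $d\in\mathcal A$, to its marked child. The route then ends in $S_d$. This is impossible for the blank child of $z$, whose free route ends in a set not indexed by $\mathcal A$. For the marked child it forces $d=c$. But that child's free route is its guide, and all $c$-switches on it have level less than $k$. The claim follows.

Given $\mathcal M_c$, a $c$-switch of level $k$ is turned in this repair with probability $2^{-(k-1)}\cdot\frac14$. The first factor comes from (3). The second is the chance that $\mathcal A$ contains $c$ and omits the index reached by the blank child. So the repairs contribute
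$$-\tfrac12\sum_{c,k}\lambda2^{1-(J_c-k)}\cdot2^{-(k-1)}\cdot\tfrac14\,\mathbb E\sigma_{c,k},$$
which cancels (5).

For (4), keep only the steering actions. The left side is at least
$$\sum_c\lambda2^{-J_c}\sum_x\mu(x)\,\mathbb P\big(x\text{ is $c$-marked},\ \ell_c(x)=J_c\big),$$
and by (3) this equals the right side. □

## 4. Counting switches

By (4), the coupler is effective when a free route to the target is likely to reach the cap. In this section we fix one target $S$ and cap $J$. We show that a free route to $S$ has a fixed chance of meeting a switch in each band of five grades, as long as the target is still unlikely.

Conditioning on a route and reweighting by its level, as we do below, is a change of measure in the spirit of Lyons, Pemantle and Peres (1995).

**Lemma 6.** *Let $y\in S$, and let $x$ be a vertex with $h(x,y)>0$ and $2^Jh(x,S)\le1/8$. Put*
$$k(z)=\kappa_y(z)-\kappa_y(x),\qquad \mathcal B=\{z:|k(z)|\le2\}.$$
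*Let $U$ be the event that $\Gamma_x$ ends at $y$, and that either it contains a switch in $\mathcal B$ or $\ell(x)=J$. Then $\mathbb P(U)\ge h(x,y)/200$.*

*Proof.* We may assume $J\ge1$. Let $x\in V_{t_0}$, and index the vertices of paths by their layers.

Call a route $\gamma$ from $x$ to $y$ *good* if $k(\gamma_t)\ge-1$ for all $t$. A vertex $z$ with $k(z)\le-2$ has $h(z,y)<h(x,y)/K$. Stopping the walk at the first such vertex gives
$$\sum_{\gamma\text{ good}}p(\gamma)\ge(1-K^{-1})\,h(x,y). \tag{6}$$

Fix a good $\gamma$. Let $\mathbb P^\gamma$ be the law under which the coins on $\gamma$ follow $\gamma$ and all other coins are independent and fair. Every vertex of $\gamma$ is then marked, and its guide is the rest of $\gamma$.

Let $Z$ be a walk from $x$, independent of the coins. Let $\tau$ be the first time that $k(Z_t)\ge3$, or $\infty$ if there is none. The maximal inequality for the martingale $h(Z_t,y)$ gives
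$$\mathbb P\big(\max_tk(Z_t)\ge j\big)\le K^{1-j}. \tag{7}$$

*Step 1: the walk starts marked and usually ends blank.* Let $U_t$ be the event that $\gamma_t,\dots,\gamma_L$ includes a switch in $\mathcal B$ or $\ell(\gamma_t)=J$. These events decrease in $t$, with $U_{t_0}=U$ under $\mathbb P^\gamma$ and $U_L=\emptyset$. Set
$$G_t=\mathbb P^\gamma(U_t^c,\ Z_t\text{ is blank},\ \tau>t).$$
Then $G_{t_0}=0$ and $G_L\ge7/8-K^{-2}$. Also
$$G_{t+1}\le\mathbb P^\gamma(U_t\setminus U_{t+1})+\mathbb P^\gamma(U_t^c,\ Z_{t+1}\text{ is blank},\ \tau>t).$$

To compare the last term with $G_t$, condition on the walk up to time $t$ and on the coins in layers after $t$. These coins determine $U_t$. Suppose that $U_t$ fails, $\tau>t$ and $Z_t=z$. There are three cases.

* If $z\ne\gamma_t$ is not a switch, then $Z_t$ and $Z_{t+1}$ have the same conditional chance of being blank, because the coin at $z$ is fair.
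* If $z\ne\gamma_t$ is a switch, these chances are $0$ and $1/2$.
* If $z=\gamma_t$, then $z\in\mathcal B$, since $\gamma$ is good and $\tau>t$. If $z$ had a blank child, then it would be a switch, or the cap would be reached, or a later switch on $\gamma$ would have the same grade. Each of these implies $U_t$. So both chances are zero.

Summing over $t$ gives
$$\tfrac78-K^{-2}\le\mathbb P^\gamma(U)+\tfrac12\sum_t\mathbb P^\gamma(Z_t\ne\gamma_t,\ Z_t\text{ is a switch},\ \tau>t). \tag{8}$$

*Step 2: distant switches contribute little.* For a switch $z$ off $\gamma$, let $\zeta$ be its guide stopped on first meeting $\gamma$, or the whole guide if they never meet. Call $z$ *near* if $\zeta$ reaches $\gamma$ and all its earlier vertices lie in $\mathcal B$. Otherwise call $z$ *far*. We bound the part of the last term of (8) that is due to far switches.

Let $s(\zeta)$ count the switches on $\zeta$ other than its last vertex. Write $\mathbb E^{\gamma,\zeta}$ for expectation when the coins are made to follow both $\gamma$ and $\zeta$. The argument for (3) gives, for each possible $\zeta$,
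$$\mathbb P^\gamma(z\text{ is a switch whose guide begins with }\zeta)=p(\zeta)\,\mathbb E^{\gamma,\zeta}\big[2^{s(\zeta)};\ z\text{ is a switch}\big].$$

An *excursion* of $Z$ is a maximal run of vertices off $\gamma$, together with the step back to $\gamma$ if there is one. By the Markov property, the factor $p(\zeta)$ lets us read $\zeta$ as the remainder of the excursion $e$ in progress at time $t$. We may replace $\mathbb E^{\gamma,\zeta}$ by $\mathbb E^{\gamma,e}$, since coins in earlier layers do not affect the integrand. Summed over the times $t$ in one excursion, the contribution is at most
$$\mathbb E^{\gamma,e}\big[\tfrac12(2+4+\dots+2^{s(e)})\big]\le\mathbb E^{\gamma,e}2^{s(e)}.$$

Only two kinds of excursion give far terms. The first kind ends in $S\setminus\{y\}$. It occurs at most once, with probability at most $h(x,S)$, and has $s(e)\le J$. It therefore contributes at most $1/8$.

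The second kind starts before $\tau$, visits the complement of $\mathcal B$, and returns to $\gamma$. Let $j\ge3$ be the maximum of $|k|$ over its vertices off $\gamma$. Under $\mathbb P^{\gamma,e}$ the excursion begins a guide ending at $y$. Its switches have distinct grades, so $s(e)\le2j+1$.

If such an excursion attains $k=j$, it contains the time $\tau$. By (7), the expected number of these is at most $K^{1-j}$.

If it attains $k=-j$, then $Z$ afterwards climbs back to $k\ge-1$, because $\gamma$ is good. By the maximal inequality, each such climb has conditional probability at most $K^{2-j}$. The expected number of climbs is therefore at most $2K^{2-j}$.

Hence the second kind contributes at most
$$\sum_{j\ge3}3K^{2-j}\,2^{2j+1}=\frac{384}{K-4}<\frac18.$$
With $N(\gamma)=\frac12\sum_t\mathbb P^\gamma(Z_t\text{ is a near switch})$, we conclude from (8) that
$$\mathbb P^\gamma(U)+N(\gamma)\ge\tfrac12. \tag{9}$$

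*Step 3: exchanging the two paths.* For $v,z\in V_t$, let $O_z$ be the event that $z$ is a switch in $\mathcal B$ whose guide ends at $y$. Let $O_{v,z}$ be the event that, in addition, $v$ is marked and $\ell(z)\le\ell(v)+5$.

The guide of a near switch $z\in V_t$ has at most five switches before joining $\gamma$, so $O_{\gamma_t,z}$ occurs. These events belong to $\mathcal M$ and are independent of the coins in layers before $t$. Let $\mu_t$ be the law of $Z_t$, which is also the law of the vertex of $\Gamma_x$ in $V_t$. Then
$$\sum_{\gamma\text{ good}}p(\gamma)N(\gamma)\le\tfrac12\sum_t\sum_{v,z}\mu_t(v)\mu_t(z)\,\mathbb P(O_{v,z},\ \Gamma_v\text{ ends in }S).$$
Applying (3) first to $v$ and then to $z$,
$$\mathbb P(O_{v,z},\ \Gamma_v\text{ ends in }S)=\mathbb E[2^{-\ell(v)};O_{v,z}]\le32\,\mathbb E[2^{-\ell(z)};O_z]=32\,\mathbb P(O_z,\ \Gamma_z\text{ ends at }y).$$

The sum $\sum_{t,z}\mu_t(z)\mathbb P(O_z,\ \Gamma_z\text{ ends at }y)$ is the expected number of switches of $\Gamma_x$ in $\mathcal B$, counted on the event that $\Gamma_x$ ends at $y$. This is at most $5\,\mathbb P(U)$. Thus $\sum_{\gamma\text{ good}}p(\gamma)N(\gamma)\le80\,\mathbb P(U)$.

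Multiplying (9) by $p(\gamma)$, summing and using (6), we obtain $81\,\mathbb P(U)\ge\frac12(1-K^{-1})h(x,y)$. This proves the lemma. □

We now apply this along successive bands.

**Lemma 7.** *Let $m\ge1$, $x\in V_0$ and $y\in S$, with $0<h(x,y)\le K^{-5m}$. Write $\mathbb P_{x,y}$ for the law of the coins given that $\Gamma_x$ ends at $y$. For $0\le j<m$, let $x_j$ be the first vertex of $\Gamma_x$ with $\kappa_y(x_j)=\kappa_y(x)+5j$. Then*
$$\mathbb P_{x,y}\big(\ell(x)=J\big)\ge\frac1{200m}\sum_{j<m}\mathbb P_{x,y}\big(2^Jh(x_j,S)\le\tfrac18\big)-\frac Jm. \tag{10}$$
*Moreover, for every $Q\subset V_L$,*
$$\mathbb E_{x,y}\,h(x_j,Q)\le K^{5m}h(x,Q). \tag{11}$$

*Proof.* The grade ends at $0$ and rises by at most one in each step, so $x_j$ exists. Condition on the route up to $x_j=v$. The coins in the layer of $v$ and in later layers then have their original law, conditioned on $\Gamma_v$ ending at $y$.

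Let $U^{(j)}$ be the event of Lemma 6 for the vertex $x_j$. That lemma gives
$$\mathbb P_{x,y}(U^{(j)})\ge\tfrac1{200}\,\mathbb P_{x,y}\big(2^Jh(x_j,S)\le\tfrac18\big).$$
The $m$ bands are disjoint, and $\Gamma_x$ has at most $J$ switches. Hence
$$\sum_j\mathbf 1_{U^{(j)}}\le J+m\,\mathbf 1\{\ell(x)=J\}.$$
Taking expectations gives (10).

Under $\mathbb P_{x,y}$, an initial segment $\zeta$ ending at $x_j=v$ has probability $p(\zeta)h(v,y)/h(x,y)\le K^{5m}p(\zeta)$. Optional stopping for the martingale $h(\cdot,Q)$ now gives (11). □

## 5. Favouring one set among many

In this section $E$ is finite and the entries of $P$ are positive dyadic rationals. Let $\pi$ be the stationary law. Fix $n\ge1$ and $\epsilon>0$ with $\bar d(n)\le\epsilon$, so that $\|P^n(x,\cdot)-\pi\|\le\epsilon$ for all $x$.

Let $\Phi$ be the $n$-step map of the independent flow, and call the preimages of single points its *clusters*. Let $\rho>0$ be a median of the $\pi$-mass of the cluster containing an independent sample from $\pi$.

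If $\rho$ is not small, the independent flow already merges paths well. If it is small, a typical route crosses a number of grades of order at least $\log(1/\rho)$, and there is correspondingly more room to steer. The next result makes this precise.

**Proposition 8.** *Let $b\ge1$ be an integer with $\rho\le2^{-48001b-7}$, and put $M=2^b$. Let $A_1,\dots,A_M\subset E$ be disjoint sets of total $\pi$-mass $\delta$. Then some flow of length $3n$ satisfies*
$$\mathbb E\max_c\pi\big(\varphi_{0,3n}^{-1}A_c\big)\ge2^{-21}\delta^2-\epsilon.$$

*Proof.* Put $\eta=\delta/300$ and $m=800b$. We may assume $\epsilon\le\eta$, since otherwise the right side is negative. The hypothesis on $\rho$ reads
$$2\rho\,K^{5m}M\le1/64. \tag{12}$$

Use the independent flow for the last $2n$ steps, and write $\Phi=\varphi_{n,2n}$ and $\Psi=\varphi_{2n,3n}$. Set $A'_c=\Psi^{-1}A_c$ and $S_c=\Phi^{-1}A'_c$. Discard those $c$ for which $A'_c$ is empty, and give the others the caps
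$$J_c=\max\big\{0,\ \lfloor\log_2(\eta/\pi(A'_c))\rfloor\big\}.$$

For the first $n$ steps, apply the Steering Coupler with these targets and caps to the network of Section 2. By Lemmas 3 and 5 the result is a flow. Since $2^{-J_c}\le2\pi(A'_c)/\eta$, we have $\lambda\ge(4+2/\eta)^{-1}\ge\eta/3$.

Let $X\sim\pi$ be independent of everything else, and let $Y$ be the endpoint of the free route $\Gamma_X$. Then $Y\sim\pi$ is independent of the last $2n$ maps. When $Y$ lies in a target, let $c$ denote its index. By (4), it is enough to prove that
$$\mathbb P\big(c\text{ is defined},\ \ell_c(X)=J_c\big)\ge\delta/1600, \tag{13}$$
because $(\eta/3)(\delta/1600)\ge2^{-21}\delta^2$.

*A typical event.* Let $Q$ be the cluster of $\Phi$ containing $Y$. Let $H$ be the event that

(i) $\pi(Q)\le\rho$ and $c$ is defined;

(ii) $P^n(X,Q)\le2\pi(Q)$;

(iii) $\pi(A'_c)\ge\eta/M$.

Given $Y$ and $\Phi$, the law of $\Psi(\Phi(Y))$ is within $\epsilon$ of $\pi$. So (i) has probability at least $(\delta-\epsilon)/2$.

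Given $X$ and $\Phi$, the union $Q^*$ of the clusters violating (ii) satisfies $P^n(X,Q^*)\le2\big(P^n(X,Q^*)-\pi(Q^*)\big)\le2\epsilon$.

Given $\Psi$, the point $\Phi(Y)$ has law $\pi$. So it lies in a set $A'_c$ violating (iii) with probability at most $\eta$. Altogether,
$$\mathbb P(H)\ge\delta/2-4\eta. \tag{14}$$

Let $\mathcal G=\sigma(X,Y,\Phi,\Psi)$. Then $H\in\mathcal G$, and given $\mathcal G$ the coins have law $\mathbb P_{X,Y}$. On $H$ we have $J_c\le b$ and $h(X,Y)\le h(X,Q)\le2\rho\le K^{-5m}$. So Lemma 7 applies. To use it we must bound $h(x_j,S_c)$, and we treat $Q$ and $S_c\setminus Q$ separately.

*The cluster of $Y$.* By (11), (12) and Markov's inequality,
$$\mathbb P\big(2^{J_c}h(x_j,Q)>\tfrac1{16}\ \big|\ \mathcal G\big)\le\tfrac14\quad\text{on }H. \tag{15}$$

*The rest of the target.* Let $D_j$ be the event that $c$ is defined, $J_c\ge1$, $h(X,Y)\le K^{-5m}$ and $2^{J_c}h(x_j,S_c\setminus Q)>1/16$. We claim that
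$$\mathbb P(D_j)\le2\epsilon+32\eta\le34\eta. \tag{16}$$

For each index $a$, put $v_a(z)=\sum_{y'}h(z,y')P^n(y',A'_a)$. Condition on $\Psi$. Along $\Gamma_X$, the function $v_a$ is a martingale with final value $P^n(Y,A'_a)$. Let $B_a$ be the event that it ever exceeds $2\pi(A'_a)$. Optional stopping gives
$$\mathbb E[P^n(Y,A'_a);B_a]\ge2\pi(A'_a)\mathbb P(B_a).$$
It follows that
$$\mathbb P(B_a,\ c=a)=\mathbb E[P^n(Y,A'_a);B_a]\le2\,\mathbb E\big(P^n(Y,A'_a)-\pi(A'_a)\big)_+.$$
The sets $A'_a$ are disjoint. Summing over $a$ shows that $c$ is defined and $B_c$ occurs with probability at most $2\epsilon$.

Next condition on $X$, $\omega$, $\Psi$, and the trajectory of $Y$ from time $n$ to time $2n$. These determine $c$, $J_c$, $x_j$ and $B_c$. If $y'\in S_c\setminus Q$, then the trajectory of $y'$ ends in $A'_c$ without ever meeting that of $Y$. It therefore uses only variables on which we have not conditioned, so this event has conditional probability at most $P^n(y',A'_c)$.

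Thus $h(x_j,S_c\setminus Q)$ has conditional mean at most $v_c(x_j)$. If $B_c$ fails and $J_c\ge1$, then $2^{J_c}v_c(x_j)\le2\eta$. Markov's inequality now proves (16).

*Conclusion.* On $H$ we have $J_c/m\le1/800$. By (10) and (15), on $H$,
$$\mathbb P\big(\ell_c(X)=J_c\mid\mathcal G\big)\ge\frac1{200}\Big(\frac12-\frac1m\sum_{j<m}\mathbb P(D_j\mid\mathcal G)\Big).$$
This also holds when $J_c=0$, since the left side is then one. Integrating over $H$ and using (14) and (16), the probability in (13) is at least
$$\frac1{200}\Big(\frac\delta4-36\eta\Big)\ge\frac{\delta}{1600}.\qquad\square$$

## 6. Coupling on the scale of the mixing time

There are at most $1/\rho$ clusters of mass at least $\rho$. Proposition 8 divides the number of candidates by a fixed power of $1/\rho$. A bounded number of applications therefore leaves only one.

Fix the universal constants
$$R=10^5,\qquad a_0=\tfrac12,\qquad a_{i+1}=2^{-22}a_i^2,\qquad\epsilon=a_R/2.$$

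**Proposition 9.** *Let $E$ be finite, let $P$ have positive dyadic entries, and suppose that $\bar d(n)\le\epsilon$. Then there is a flow of length $(3R+2)n$ under which each pair of starting states merges with probability at least $\epsilon^2$.*

*Proof.* We first construct a flow of length at most $(3R+1)n$ whose overall map $\psi$ satisfies
$$\mathbb E\max_w\pi(\psi^{-1}w)\ge a_R. \tag{17}$$
If $\rho>2^{-48008}$, take $\psi=\Phi$. The left side is then at least $\rho/2\ge a_R$.

Otherwise, let $b\ge1$ be the largest integer allowed in Proposition 8, and put $M=2^b$. Then
$$1/\rho<2^{48001(b+1)+7}\le M^R.$$
We build flows with overall maps $\psi_i$, together with sets $W_i\subset E$ determined by these flows, such that
$$|W_i|\le M^{R-i},\qquad\mathbb E\,\pi(\psi_i^{-1}W_i)\ge a_i.$$
Start with $\psi_0=\Phi$ and $W_0=\{w:\pi(\Phi^{-1}w)\ge\rho\}$. These have the required properties, because $|W_0|\le1/\rho$ and $\rho$ is a median.

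Given the $i$th flow, split $W_i$ into $M$ parts, possibly empty, of size at most $M^{R-i-1}$. Apply Proposition 8 to their preimages under $\psi_i$, and place the resulting flow before the existing one. Lemma 3 permits this. Let $W_{i+1}$ be the part whose preimage under the new overall map $\psi_{i+1}$ has the greatest mass. By Jensen's inequality,
$$\mathbb E\,\pi(\psi_{i+1}^{-1}W_{i+1})\ge2^{-21}a_i^2-\epsilon=2a_{i+1}-\epsilon\ge a_{i+1}.$$
Since $|W_R|\le1$, the map $\psi=\psi_R$ satisfies (17).

Now place $n$ further steps of the independent flow at the beginning. Condition on $\psi$, and let $A$ be a set $\psi^{-1}w$ of greatest mass. The trajectories from $x$ and $y$ can be built from two independent chains, with the second following the first after they meet. So both are in $A$ at time $n$ with probability at least
$$P^n(x,A)P^n(y,A)\ge(\pi(A)-\epsilon)_+^2.$$
By (17) and Jensen's inequality, they merge with probability at least $(a_R-\epsilon)^2=\epsilon^2$. Independent steps added at the end bring the flow to the stated length. □

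*Proof of Theorem 1.* Since $\bar d$ is submultiplicative, the chain has a unique stationary law $\pi$, and $n=\lceil\log_2(5/\epsilon)\rceil\,t_{\rm mix}$ satisfies $\bar d(n)\le\epsilon/5$. We first remove the finiteness and dyadic assumptions from Proposition 9.

Fix $o\in E$ and finite sets $E_i\uparrow E$ containing $o$. Define $P_i$ on $E_i$ by redirecting to $o$ every jump out of $E_i$, and call such a jump a *reset*. Let $\alpha_i$ be the larger of the probabilities that the original chain, started at $o$ or from $\pi$, is outside $E_i$ at some time in $[0,2n]$. Then $\alpha_i\to0$.

Run $P_i$ from any $x\in E_i$. Given a first reset at some time up to $n$, the law at time $2n$ is within $\alpha_i+\epsilon/5$ of $\pi$. On the event of no reset by time $n$, the law at time $n$ is a measure $\xi\le P^n(x,\cdot)$. The probability of this event followed by a reset before or at time $2n$ is therefore at most $\alpha_i+\epsilon/5$. Also $\|\xi P^n-\xi(E)\pi\|\le\xi(E)\epsilon/5$. Adding these bounds,
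$$\|P_i^{2n}(x,\cdot)-\pi\|\le2\alpha_i+2\epsilon/5.$$

So for large $i$ the matrix $P_i$ has $\bar d(2n)<\epsilon$. Perturb its rows by at most $1/i$ in total variation, so that all entries become positive dyadic rationals and this strict inequality persists. Proposition 9 then gives flows of the common length $B=2(3R+2)n$, each merging every pair in $E_i$ with probability at least $\epsilon^2$. Extend their maps by the identity outside $E_i$.

For each $t$ and $x$, the law of $F_t(x)$ converges to $P(x,\cdot)$. Hence the joint laws are tight in the product topology, and a subsequence converges. The events that a given path is followed, and that a given pair merges, are both open and closed. The limit is therefore a flow for $P$ of length $B$, which merges each pair with probability at least $\epsilon^2$.

Cover $\mathbb Z$ with independent copies of this flow, and shift time by an independent uniform element of $\{0,\dots,B-1\}$. The result is a stationary flow. An interval of length $t$ contains at least $t/B-2$ complete copies. Given the shift, each copy is independent of the earlier maps. Thus
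$$\mathbb P\big(\varphi_{0,t}(x)\ne\varphi_{0,t}(y)\big)\le(1-\epsilon^2)^{t/B-2}\le2e^{-\epsilon^2t/B}.$$
Since $B$ is a universal multiple of $t_{\rm mix}$, this is (2). □

*Proof of Corollary 2.* Part (1) follows from the inequalities (1) and (2).

For part (2), a union bound shows that $k$ trajectories have not all merged by time $t$ with probability at most $\min\{1,\ 2k\,e^{-t/(Ct_{\rm mix})}\}$. Summing over $t$ gives the bound on the mean.

By stationarity, the same estimate with $k=|E|$ bounds $\mathbb P(T^*>t)$. For $t\ge T^*$, the value $\varphi_{-t,0}(x)$ depends on neither $t$ nor $x$. Its law is therefore $\lim_tP^t(x,\cdot)=\pi$, which proves part (3). □

We do not know whether the factor $\log|E|$ in Corollary 2 can be removed, or whether Theorem 1 extends to uncountable state spaces.
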